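# A Tight Time–Memory Trade-off for the Familywise Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raja et al. (2026) proved that the familywise (FW) loss on $K$ classes can be evaluated in $O(K)$ time, like cross entropy (CE). Their kernels buffer candidate logits, whereas CE needs only a running sum. We show that linear time requires $K^{\Omega(1)}$ memory for every algorithm that fixes the order of its reads, possibly at random, before seeing the logits. More precisely, for $w$-bit logits and $S\ge \mathrm{poly}(w,\log K)$ bits of memory, the optimal number of reads is

$$\Theta\Big(K\Big(1+\min\Big\{\tfrac{\log K}{\log S},\ \sqrt{\tfrac{w}{\log S}}\Big\}\Big)\Big).$$

With polylogarithmic memory, the number of reads per logit is exponentially larger than for finding a median. For the proof we strengthen the Viola–Wigderson lower bound on $k$-player pointer jumping, reducing its loss factor from $k^{O(k)}$ to $O(k^3)$.

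## 1 Introduction

A classifier's loss is evaluated on every training example. When there are many classes, its memory use matters as much as its arithmetic. Cross entropy does well on this count. Its normalizer is a running sum (Milakov and Gimelshein, 2018), so logits can be generated, used and discarded (Wijmans et al., 2025).

The familywise loss (Fathony et al., 2016; Duchi et al., 2018) is an alternative that, unlike CE, is universally equivalent to the 0-1 loss. For logits $\mathbf z\in\mathbb R^K$ with sorted entries $z_{(1)}\ge\dots\ge z_{(K)}$ and label $y$, it is

$$\mathcal L(\mathbf z,y)=1-z_y+\max_{1\le m\le K}\frac{z_{(1)}+\dots+z_{(m)}-1}{m}.$$

Let $g(s)=\sum_j(z_j-s)_+$, let $\tau^*$ be the unique root of $g(s)=1$, and let $\bar\kappa=|\{j:z_j>\tau^*\}|$. Raja et al. (2026) show that

$$\mathcal L(\mathbf z,y)=1-z_y+\tau^*, \tag{1}$$

and that $\frac1{\bar\kappa}\mathbf 1[\mathbf z>\tau^*]-\mathbf e_y$ is a subgradient. From this they derive linear-time CPU and GPU kernels. They also suggest that the sparse gradient could ease the memory burden of large vocabularies. Both kernels, however, keep a buffer that can hold as many as $K$ candidates.

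There is a good reason to hope that the buffer can be removed cheaply. If $\bar\kappa$ is known, the task reduces to selecting $z_{(\bar\kappa)}$. With polylogarithmic memory, selection takes $\Theta(\log K/\log\log K)$ passes in a fixed order, but only $O(\log\log K)$ passes in a shuffled order (Guha and McGregor, 2009). A kernel is free to shuffle the classes.

We show that when $\bar\kappa$ is unknown, shuffling saves at most a constant factor. The same holds for any other reordering chosen in advance.

**Our contributions.**

*A tight trade-off.* We determine the number of reads up to a constant factor, as a function of the number of classes, the memory, the precision and the sparsity $\bar\kappa$ (Theorems 3.2 and 4.1). The lower bound allows randomized read schedules and unlimited computation between reads. For $S=\log^{C}K$, with $C$ a large constant, the costs are as follows.

| Task | Reads |
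|---|---|
| CE | $K$ |
| FW with $\bar\kappa$ given | $O(K\log\log K)$ |
| FW, $w=\Theta(\log K)$ | $\Theta\big(K\sqrt{\log K/\log\log K}\big)$ |
| FW, $w=\Theta(\log^2K)$ | $\Theta(K\log K/\log\log K)$ |

The last two rows also apply to computing the sparsemax threshold, which is $\tau^*$.

*Pointer jumping with many players.* We prove that one-way number-on-the-forehead pointer jumping, with $k$ players and $n$ leaves, needs messages of $\Omega(n^{1/(k-1)}/k^3)$ bits (Theorem 3.4). This is nontrivial for up to $\Omega(\log n/\log\log n)$ players. The bound of Viola and Wigderson (2009) reaches $(\log n)^{1/2-o(1)}$ players.

## 2 Related work

**Computing the threshold.** Linear-time projection onto the simplex is classical; see Condat (2016). Sparse-attention kernels locate similar thresholds in a few passes, using bisection, Halley steps or histograms (Gonçalves et al., 2025, 2026). The nearest lower bounds concern one-pass estimation of sums of hinge functions (Andoni et al., 2020) and multi-pass planar linear programming (Assadi et al., 2019). Both let an adversary order the input. We know of no earlier superlinear bound for $\tau^*$ under randomized schedules.

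**Selection with limited memory.** This subject goes back to Munro and Paterson (1980). Chakrabarti et al. (2008b) showed that order $\log\log K$ passes are necessary on a shuffled stream. The result closest to ours is by Beame et al. (2015), who proved that oblivious algorithms need $\Omega(K\log\log_SK)$ reads to find a median.

Our hard inputs store a tree in nested intervals, an idea taken from lower bounds for selection (Guha and McGregor, 2009; Chakrabarti et al., 2008a). There, a pointer is written with a number of items proportional to the size of its subtree. We write each pointer with two logits.

**Multiparty communication.** Cutting a read schedule into segments and handing them to players is due to Alon and Maass (1988) and Babai et al. (1992). From Viola and Wigderson (2009) we take the idea of running a protocol on many choices of the upper pointers while paying once for the messages they share. We generate those choices as conditionally independent copies, a device familiar from Zhang and Yeung (1998). This makes the losses add across levels.

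## 3 A lower bound for the familywise loss

A *$w$-bit logit* is a multiple of $2^{-w}$ in $[-1,1]$. Logarithms are in base 2, and $[t]=\{0,\dots,t-1\}$.

**Definition 3.1 (Oblivious algorithm).** An oblivious algorithm with $T$ reads and $S$ bits of memory first draws a random seed. The seed and the label determine a *schedule* $j_1,\dots,j_T\in\{1,\dots,K\}$. At step $i$, the $S$-bit state is replaced by an arbitrary function of the state, $i$, the seed, the label and $z_{j_i}$. The output is a function of the final state, the seed and the label. The seed does not count toward memory.

The model includes repeated passes, a fresh shuffle in every pass, and sampling with replacement. It also includes the forward passes of both kernels of Raja et al., with buffered logits charged to $S$.

For a sparsity bound $\kappa$, put

$$R=1+\min\Big\{\frac{\log\kappa}{\log S},\ \sqrt{\frac{w}{\log S}}\Big\}. \tag{2}$$

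**Theorem 3.2 (Lower bound).** Let $2\le\kappa\le K$, $w\ge3$ and $S\ge2+\log\kappa$. Suppose that an oblivious algorithm outputs $\mathcal L(\mathbf z,y)$ to within $2^{-w}$, with probability at least $2/3$, on every vector of $w$-bit logits with $\bar\kappa\le\kappa$. Then $T=\Omega(KR)$. The same holds for an algorithm that outputs $\bar\kappa$.

*Proof:* Appendix C, using the two results below.

Taking $\kappa=K$ removes the sparsity promise. For fixed $c\ge1$ and large $K$, an algorithm with $cK$ reads therefore needs $K^{\Omega(1/c^2)}$ bits when $w\ge\log K$, and $K^{\Omega(1/c)}$ bits when $w\ge\log^2K$.

### 3.1 Two logits can store a pointer

We identify the nodes of the complete $t$-ary tree of depth $d$ with strings over $[t]$ of length at most $d$. A *pointer assignment* $x$ gives each internal node $v$ a value $x_v\in[t]$. Following the pointers from the root leads to a leaf $\ell(x)$.

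**Lemma 3.3 (Encoding).** Let $t\ge2$, $d\ge1$ and $(20t^{d+1})^{d+1}\le2^w$. There are $N<4t^d$ and a map from pointer assignments to lists of $N$ $w$-bit logits with the following properties. They persist after padding with entries equal to $-1$.

1. Each internal node $v$ owns two entries, which depend only on $x_v$. All other entries are constant.
2. $\tau^*=c_{\ell(x)}$, where the constants $c_\ell\ge0$ are more than $4\cdot2^{-w}$ apart.
3. $\bar\kappa\le N$, and $\bar\kappa$ is an injective function of $\ell(x)$.

*Proof:* Appendix B. *Idea:* spreading two equal logits $c,c$ to $c\pm\xi$ adds a tent of height $\xi$ to $g$ and changes nothing outside $[c-\xi,c+\xi]$. We place a node's subtrees close to its center. The height of the tent then decides in which subtree $g$ crosses 1.

This is where FW differs from selection. Changing two items moves an order statistic past at most two other items, but it can move $\tau^*$ past almost all of them.

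### 3.2 Pointer jumping with many players

Consider the complete $t$-ary tree of depth $p$ and an input $X=(X_0,\dots,X_p)$. For $i<p$, the array $X_i$ assigns a pointer to every node at level $i$. The array $X_p$ assigns a bit to every leaf.

Players $0,\dots,p$ speak once each, in this order. Player $i$ sees the earlier messages and every array except $X_i$. The first $p$ players send $S$ bits each. Player $p$ then announces the bit at the end of the pointer path.

**Theorem 3.4 (Pointer jumping).** Let $p,S\ge1$ and $t\ge10^5p^3S$. On a uniformly random input, every such protocol succeeds with probability less than $0.6$, even with public randomness.

*Proof:* Appendix A. *Idea:* we replace each pointer level in turn by $n$ copies that leave all earlier messages unchanged. This gives $n^p$ runs, each on a uniform input, which together use only about $n^{p-1}$ messages. Most runs end at distinct leaves, and so few messages cannot predict that many bits.

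The dependence on $t$ is optimal, since player 0 can send the $t$ possible answers.

### 3.3 From read schedules to players

To combine the two results, we scatter the encoded logits over random positions and cut the schedule into segments of at most $K/8$ reads. A segment misses both logits of a given node with probability at least $1/2$.

Along a typical path we therefore soon meet a node missed by the first segment, then one missed by the second, and so on. These nodes form a smaller tree whose $i$-th level is invisible to segment $i$. The segments can then act as the players of Theorem 3.4.

## 4 A matching algorithm

Our algorithm alternates two classical steps: splitting at approximate quantiles (Munro and Paterson, 1980) and the Newton update of Michelot (1986). It keeps an interval $[a,b)$ that contains $\tau^*$ and has endpoints on the grid $2^{-w}\mathbb Z$. Ranks are counted from the largest logit, with ties broken by index.

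**Algorithm 1** (integer parameter $B\ge36$).

1. For each $i\ge0$ with $2^i\le K$, find a logit $s_i$ of rank between $2^{i-1}$ and $3\cdot2^{i-1}$. Take the largest $i$ with $g(s_i)<1$. Set $b=s_i$ and $a=s_{i+1}$, or $a=-2$ if $s_{i+1}$ does not exist.
2. Repeat the following round.
   - *Split.* Cut $(a,b)$ at $O(B)$ grid points so that each open piece holds at most a $1/B$ fraction of its logits. If $b-a\le4\cdot2^{-w}$, cut at every grid point. Evaluate $g$ at the cuts, and let $[a,b)$ be the piece containing $\tau^*$.
   - *Count.* Compute $n=|\{j:z_j>a\}|$, $m=|\{j:a<z_j<b\}|$ and $a'=a+(g(a)-1)/n$. If $m=0$, return $\tau^*=a'$ and $\bar\kappa=n$.
   - *Contract.* Intersect $[a,b)$ with the smallest half-open grid interval containing $[a',\,a'+(b-a)m/n]$.

**Theorem 4.1 (Upper bound).** There is a constant $C$ such that the following holds for $S\ge C(w+\log K)^5$. With $B=\lceil S^{1/5}\rceil$, Algorithm 1 is deterministic, uses $S$ bits and returns $\tau^*$ and $\bar\kappa$ exactly. If $\bar\kappa\le\kappa$, it makes $O(R)$ left-to-right passes.

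*Proof:* Appendix D. *Idea:* after $i$ splits, the slope of $g$ varies over the interval by a relative amount $O(B^{-i})$. The Newton step then gains order $i\log B$ bits of precision.

One further pass gives the loss (1) and writes the subgradient. Together with Theorem 3.2, this shows that the optimal number of reads is $\Theta(KR)$.

## 5 Discussion

FW matches CE in running time, but an oblivious algorithm cannot match it in time and memory together. At high precision, a linear number of reads requires memory polynomial in the support of the gradient.

The results are asymptotic and worst-case. Their constants are too large to say anything about the single-precision benchmarks of Raja et al. The upper bound also counts only reads, which are the main cost when logits are recomputed on demand.

We leave open whether data-dependent addresses, such as skipping blocks according to a mask, can beat (2). A nondeterministic algorithm can guess $\tau^*$ and check it in one pass with $O(w+\log K)$ bits. As Beame et al. (2015) explain for the median, the standard lower-bound methods for general branching programs fail on such problems.

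# Supplementary Materials

## A Proof of Theorem 3.4

By fixing the coins, we may assume that the protocol is deterministic. Entropies are in nats. For a random variable $U$ in a finite product set $\Omega$, define its *deficiency* by

$$\mathrm{def}(U\mid W)=\ln|\Omega|-H(U\mid W)\ge0.$$

Write $\mathrm{KL}(q)$ for the relative entropy of $q$ with respect to the uniform distribution. We use three standard facts.

- **(D1)** $\mathrm{def}(U,V\mid W)=\mathrm{def}(U\mid W)+\mathrm{def}(V\mid U,W)$.
- **(D2)** Conditioning on a further string of $r$ bits increases deficiency by at most $r$.
- **(D3)** If $q_v$ is the conditional law of coordinate $v$ of $U$ given $W$, then $\mathbb E\sum_v\mathrm{KL}(q_v)\le\mathrm{def}(U\mid W)$.

Set $n=200p^2S$.

### A.1 Copying the levels

For $i=0,\dots,p$ we construct a family $Y_i=(X_j^b)_{j<i,\ b\in[n]}$ of copies of the first $i$ levels. Each index $a\in[n]^i$ specifies an input

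$$X^{(a)}=(X_0^{a_0},\dots,X_{i-1}^{a_{i-1}},X_i,\dots,X_p).$$

The construction maintains three properties.

- **(P1)** Every $X^{(a)}$ is uniformly distributed.
- **(P2)** For $j<i$, player $j$ almost surely sends the same message on all $X^{(a)}$ whose indices share their first $j$ entries. Let $M_i$ list these $1+n+\dots+n^{i-1}$ messages.
- **(P3)** $\Delta_i:=\mathrm{def}(Y_i,X_{\ge i}\mid M_i)\le iSn^{i-1}$.

For $i=0$, both $Y_0$ and $M_0$ are empty and the properties hold.

Suppose they hold for $i$, and put $Z_i=(Y_i,M_i,X_{>i})$. By (D1),

$$\mathrm{def}(X_i\mid Z_i)\le\Delta_i. \tag{3}$$

If $i<p$, draw the $n$ copies $X_i^b$ independently from the conditional law of $X_i$ given $Z_i$.

Each pair $(Z_i,X_i^b)$ has the same law as $(Z_i,X_i)$. This gives (P1). Since $Z_i$ includes $M_i$, it also shows that players $0,\dots,i-1$ send on $X^{(a,b)}$ the messages listed in $M_i$ for $X^{(a)}$. Player $i$ does not see level $i$, so that player's message does not depend on $b$. This gives (P2), and $M_{i+1}$ consists of $M_i$ and $n^i$ new messages.

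By conditional independence and (D1),

$$\mathrm{def}(Y_{i+1},X_{>i}\mid M_i)=\mathrm{def}(Y_i,X_{>i}\mid M_i)+n\,\mathrm{def}(X_i\mid Z_i)\le n\Delta_i.$$

Then (D2) gives $\Delta_{i+1}\le n\Delta_i+Sn^i$, which proves (P3).

### A.2 Most runs reach distinct leaves

For $a\in[n]^i$, let $v(a)$ be the level-$i$ node on the pointer path of $X^{(a)}$. It is determined by $Y_i$.

Call the empty index *fresh*. Call $(a,b)$ fresh if $a$ is fresh and

$$X_i^b(v(a))\ne X_i^{b'}(v(a))\qquad\text{for all }b'\ne b.$$

By induction, distinct fresh indices reach distinct nodes. Let $f_i$ be the expected fraction of fresh indices in $[n]^i$.

For a distribution $q$ on $[t]$, we have $\mathrm{KL}(q)=\frac1t\sum_x\phi(tq(x))$, where $\phi(r)=r\ln r-r+1\ge0$. Moreover, $\phi(r)\ge r$ for $r\ge8$. So the values with $q(x)\ge8/t$ have total mass at most $\mathrm{KL}(q)$. Among $n$ independent samples from $q$, a given sample therefore equals another with probability at most $\mathrm{KL}(q)+8n/t$.

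Apply this conditionally on $Z_i$, at the node of each fresh index. These nodes are distinct, so (D3), (3) and (P3) give

$$f_i-f_{i+1}\le\frac{\Delta_i}{n^i}+\frac{8n}t\le\frac{pS}n+\frac{8n}t.$$

Summing over $i<p$,

$$1-f_p\le\frac1{200}+\frac{1600p^3S}{t}\le0.021.$$

### A.3 The last player

The variable $Z_p=(Y_p,M_p)$ determines, for each $a\in[n]^p$, the leaf $v(a)$, whether $a$ is fresh, and the answer announced on $X^{(a)}$.

Let $q_v$ be the law of the bit $X_p(v)$ given $Z_p$. By Pinsker's inequality, the answer on $X^{(a)}$ is correct with conditional probability at most $\frac12+\sqrt{\mathrm{KL}(q_{v(a)})/2}$.

By (P1), every run succeeds with the same probability as the protocol. We average over $a$, counting non-fresh runs as correct. Jensen's inequality, (D3) and (3) bound the success probability by

$$\frac12+\frac{1-f_p}2+\sqrt{\frac{\Delta_p}{2n^p}}\le0.5+0.0105+\sqrt{\frac1{400p}}<0.6.\qquad\square$$

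## B Proof of Lemma 3.3

**Intervals.** Put $\Lambda=20t^{d+1}$ and $h_i=\Lambda^{d-i}2^{-w}$. The root has center $c_\varnothing=0$. For a node $v$ at level $i$, let

$$I_v=[c_v-2h_i,\ c_v+2h_i].$$

If $i<d$, its children have centers $c_{vb}=c_v+5bh_{i+1}$ for $b\in[t]$. Their intervals are disjoint and lie in $I_v$. Hence a leaf center $c_\ell$ belongs to $I_v$ exactly when $v$ is on the path to $\ell$. In particular, leaf centers are more than $4\cdot2^{-w}$ apart.

**The starting list.** Give every node $v$, including the leaves, two logits equal to $c_v$. Add one more logit,

$$z_*=1-h_0-2\sum_vc_v.$$

There are at most $2t^d-1$ nodes, so the list has length $N\le4t^d-1$. All centers lie in $[0,2h_0]$, and $(2N+1)h_0<\Lambda h_0\le1$. Hence $2h_0<z_*\le1$.

Let $G_\varnothing$ be the function $g$ of this list. Then $G_\varnothing(c_\varnothing)=1-h_0$.

**Spreading the pairs.** For $\xi\ge0$,

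$$(c+\xi-s)_++(c-\xi-s)_+=2(c-s)_++(\xi-|s-c|)_+. \tag{4}$$

For a node $v$ at level $i<d$ and a child $u$ of $v$, define recursively

$$\xi(u)=h_i-h_{i+1}+(c_u-c_v)+G_v(c_v)-G_v(c_u),$$

$$G_u(s)=G_v(s)+(\xi(u)-|s-c_v|)_+.$$

We show by induction that $G_v(c_v)=1-h_i$, and that $G_v$ is the function $g$ of a list of $N$ numbers in which only the pairs of proper ancestors of $v$ have been spread.

Assume this for $v$. Then $G_v$ is non-increasing and $N$-Lipschitz. Since $0\le c_u-c_v\le5th_{i+1}$,

$$(c_u-c_v)+2h_{i+1}<\xi(u)\le h_i+5t(N+1)h_{i+1}\le2h_i. \tag{5}$$

By (4), $G_u$ is obtained by spreading the pair of $v$ to $c_v\pm\xi(u)$. Also,

$$G_u(c_u)=G_v(c_u)+\xi(u)-(c_u-c_v)=1-h_{i+1}.$$

This completes the induction.

**The encoding.** Given $x$, spread the pair of each internal node $v$ to $c_v\pm\xi(vx_v)$, and the pair of each leaf $\ell$ to $c_\ell\pm h_d$. By (5), every pair stays in its own interval. All entries are multiples of $2^{-w}$ in $[-1,1]$, and property 1 holds.

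Let $\ell=\ell(x)$. The tents of nodes off the path vanish at $c_\ell$, and padding contributes nothing there. Thus

$$g(c_\ell)=G_\ell(c_\ell)+h_d=1,$$

which proves property 2.

By the left inequality in (5), each internal node on the path has exactly one logit above $c_\ell$, and so does $\ell$. A node off the path has two or none. Counting $z_*$ as well,

$$\bar\kappa=d+2+2\,|\{v:I_v\text{ lies entirely to the right of }c_\ell\}|.$$

This depends only on $\ell$, is at most $N$, and strictly decreases as $c_\ell$ increases. Property 3 follows. $\square$

## C Proof of Theorem 3.2

Fix the label $y=1$, and set

$$k=2+\lfloor16T/K\rfloor,\qquad p=k-1,\qquad d=40k,\qquad t=10^5k^3S.$$

We prove that

$$4t^d>\kappa\qquad\text{or}\qquad(20t^{d+1})^{d+1}>2^w. \tag{6}$$

Suppose that neither holds. Then Lemma 3.3 applies with $N<\kappa\le K$. Since $K\ge4t^d$, we also have $K\ge16$ and $2d+1\le K/2$.

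Place the $N$ encoded entries in positions $2,\dots,K$ by a uniformly random injection, independent of the seed. Fill the other positions with $-1$. The resulting vector satisfies $\bar\kappa\le\kappa$ and has loss $2+c_{\ell(x)}$. By Lemma 3.3, a correct output for either task identifies $\ell(x)$.

Cut the schedule into $k$ consecutive, possibly empty, segments numbered $0,\dots,p$, each with at most $K/8$ reads. This is possible because $\lfloor K/8\rfloor\ge K/16$.

### C.1 Hidden nodes

We assign a *stage* to every node of the depth-$d$ tree. The root has stage 0. An internal node of stage $i<k$ is *hidden* if segment $i$ reads neither of its two positions. The children of a hidden node of stage $i$ have stage $i+1$. The children of any other node inherit its stage. A leaf is *good* if it has stage $k$. These notions depend only on the seed and the placement.

Fix the seed and a leaf. Reveal the positions of the pairs on its path, starting at the root. The positions already revealed determine the stage of the next node. Each position of that node is conditionally uniform on at least $K-1-2d\ge K/2$ values. If its stage is below $k$, it therefore fails to be hidden with conditional probability at most

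$$2\cdot\frac{K/8}{K/2}=\frac12.$$

Let $J$ count the internal nodes on the path whose stage is below $k$. At most $k$ of them are hidden, so $\mathbb EJ\le2k$. If the leaf is not good, then $J=d$. By Markov's inequality, each fixed leaf satisfies

$$\Pr[\text{the leaf is not good}]\le2k/d=1/20. \tag{7}$$

### C.2 The protocol

We build a protocol for pointer jumping on the $t$-ary tree of depth $p$. The public randomness consists of the seed, the placement and a uniform pointer assignment $x'$ on the depth-$d$ tree.

For a node $v$ of the depth-$d$ tree, let $\mathrm{next}(v)$ be the first hidden node met when following $x'$ from $v$, counting $v$ itself. It is undefined if there is none. Define a partial map from the depth-$p$ tree by

$$e(\varnothing)=\mathrm{next}(\varnothing),\qquad e(ub)=\mathrm{next}\big(e(u)\,b\big).$$

Where defined, $e$ sends level-$i$ nodes to hidden nodes of stage $i$. It is injective, because distinct nodes of one level are sent into disjoint subtrees. It depends on $x'$ only through the pointers of non-hidden nodes.

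Given the players' uniform input $X$, form $x$ from $x'$ by making the following changes wherever $e(u)$ is defined.

- If $u$ is at level $i<p$, set $x_{e(u)}=X_i(u)$.
- If $u$ is at level $p$, set $x_{e(u)}=2\lfloor x'_{e(u)}/2\rfloor+X_p(u)$.

Condition on the seed, the placement and the non-hidden pointers. Since $e$ is injective and $t$ is even, the hidden pointers of $x$ are independent and uniform. Hence $x$ is uniform and independent of the seed and the placement.

The players simulate the algorithm on the encoding of $x$. The only logits that depend on $X_i$ belong to hidden nodes of stage $i$, and segment $i$ reads none of them. So player $i$ can simulate segment $i$ and pass on the $S$-bit state.

Player $p$ decodes a leaf from the output and finds the hidden node of stage $p$ on its path. The announced bit is the parity of the direction that the path takes there. If decoding fails or there is no such node, the player announces 0.

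Suppose that the output is correct and $\ell(x)$ is good. Then the hidden nodes on its path are $e(u_0),\dots,e(u_p)$, where $u_0,\dots,u_p$ is the pointer path of $X$. The announced bit is $X_p(u_p)$, as required.

By (7) and the independence of $x$, the protocol succeeds with probability at least $2/3-1/20>0.6$. This contradicts Theorem 3.4 and proves (6).

### C.3 Putting the bounds together

If $k>S$, then $k>2+\log\kappa\ge R$. Otherwise $\log t=O(\log S)$, and (6) gives

$$k\log S=\Omega(\log\kappa)\qquad\text{or}\qquad k^2\log S=\Omega(w).$$

In every case, $k=\Omega(R)$.

It remains to check that $k=O(T/K)$. The vector $(0,-1,\dots,-1)$ has loss 0 and $\bar\kappa=1$. Changing one entry from $-1$ to 0 gives loss $1/2$ and $\bar\kappa=2$. To distinguish these cases, the schedule must include each of the positions $2,\dots,K$ with probability at least $1/3$. Hence $T\ge(K-1)/3\ge K/6$, and $k\le28T/K$. Therefore $T=\Omega(KR)$. $\square$

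## D Proof of Theorem 4.1

We use the following result of Zhang and Wang (2007). For $0<\delta\le1/2$, there is a deterministic one-pass summary of a stream of at most $K$ items that stores $O(\delta^{-1}\log^3K)$ items and counters. Given any rank $r$, it returns an item whose rank lies in $[(1-\delta)r,(1+\delta)r]$.

**Implementation.** Step 1 uses the summary with $\delta=1/2$, followed by one pass to evaluate $g$.

For *Split*, suppose that $(a,b)$ holds $m>0$ logits. Summarize them with $\delta=1/(4B)$, and query the ranks $\lceil im/(2B)\rceil$ for $i=1,\dots,2B$. Each open piece then holds at most $m/B$ logits. A second pass evaluates $g$ at the cuts, and *Count* takes a third.

The memory used is $O(B(w+\log K)^4)$ bits. For large $C$ this is at most $S$, and $B\ge36$.

**Correctness.** We have $g(s)\ge1$ exactly when $s\le\tau^*$, and $-2\le\tau^*<z_{(1)}=s_0$. So Step 1 establishes $a\le\tau^*<b$, and *Split* preserves it.

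On $(a,b)$, the slope of $g$ lies between $-n$ and $-(n-m)$. Therefore

$$(n-m)(\tau^*-a)\le g(a)-1\le n(\tau^*-a),$$

which gives

$$0\le\tau^*-a'\le(b-a)\,m/n.$$

Thus *Contract* also preserves the invariant. If $m=0$, then $\tau^*=a'$. In that case every logit above $a$ is at least $b>\tau^*$, so $\bar\kappa=n$.

**Number of rounds.** Let $i$ be the index chosen in Step 1. Since $s_i>\tau^*$, we have $\bar\kappa\ge2^{i-1}$. At most $3\cdot2^i\le6\bar\kappa$ logits exceed $a$. After the $r$-th split, therefore,

$$m\le6\bar\kappa B^{-r}. \tag{8}$$

So the algorithm stops within $O(1+\log\kappa/\log B)$ rounds.

For the second bound, note that $n\ge\bar\kappa$. By (8), round $r$ has $m/n\le B^{-r/2}\le1/2$. Let $W_r$ be the width of the interval after round $r$, in grid steps. Rounding adds at most two steps, so $W_r\le B^{-r/2}W_{r-1}+2$. It follows that

$$W_r-4\le B^{-r/2}(W_{r-1}-4).$$

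Since $W_0\le3\cdot2^w$, we obtain

$$W_r-4\le3\cdot2^wB^{-r(r+1)/4}.$$

The integer $W_r$ is thus at most 4 after $O(1+\sqrt{w/\log B})$ rounds. The next split cuts at every grid point and leaves $m=0$. As $\log B=\Theta(\log S)$, the number of passes is $O(R)$. $\square$
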